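\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\renewcommand{\hat}{\widehat}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title[Spatial regression on a fixed domain]{On nonparametric inference for regional mean and variance functions on a fixed domain with irregular deterministic sites}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove central limit theorems for spatial kernel regression on a fixed square, without mixing and without random sampling of sites. The targets are the regional density, mean and variance functions, that is, those of the realized surfaces. The sites are any deterministic points whose separation and fill distance are of order $n^{-1/2}$. The covariate is a differentiable random field whose law is insensitive to small local shifts, such as a Gaussian Mat\'ern field with smoothness at least $3/2$. The error is an arbitrary $\alpha$-H\"older surface, $\alpha<1/2$, that does not depend on the covariate, plus optional i.i.d.\ noise. If $nh\to\infty$ and $n^{1-\alpha}h\to0$, then under moment and nondegeneracy conditions, area-weighted kernel estimators are asymptotically normal with the standard errors of independent data. The resulting joint confidence intervals at finitely many points are asymptotically exact, uniformly over a H\"older class of error surfaces. For the mean function, their length is optimal over H\"older balls up to an arbitrarily slowly growing factor. The proof rests on the wave envelope estimate for the cone of Guth, Wang and Zhang.
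\end{abstract}

\maketitle

\section{Introduction}

Geostatistical data often come from one bounded region and from stations that were not placed at random. We study the regression model
\begin{align}\label{model}
Y(s_j)=\mu(X(s_j))+\sigma(X(s_j))V(s_j),\quad V(s_j)=W(s_j)+\varepsilon_j,\quad j=1,\dots,n,
\end{align}
where $s_1,\dots,s_n$ are deterministic sites in $D=[0,1]^2$, $X$ is a real random field, $W$ is an unknown continuous surface, and the $\varepsilon_j$ are i.i.d.\ and may be zero.

\cite{Ku19} treats the case $W=0$ under the domain expanding and infill (DEI) asymptotics of \cite{LuTj14}. He obtains multivariate central limit theorems for kernel estimators of the density of $X$, of $\mu$ and of $\sigma^2$, with the same variances as for independent data. That framework supplies independence in three ways. The region grows and the field is mixing. The errors are i.i.d. The joint densities of $(X(s_j),X(s_k))$ are bounded uniformly in $j\neq k$. Under infill, the last condition excludes every stationary field that is continuous in probability, because the law of a close pair concentrates on the diagonal. We ask what remains of the theory when all three are removed.

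On a fixed region, population quantities cannot in general be estimated consistently (\cite{La96}). We therefore consider \emph{regional} quantities, in the spirit of the spatial distribution function of \cite{LaKaCrHs99}. They are the density, regression function and conditional variance of $(X(S),Y(S))$ when the surfaces are held fixed and $S$ is uniform on $D$. If $W=0$ and $E[\varepsilon_1^2]=1$, the last two are $\mu$ and $\sigma^2$. If $\varepsilon_j=0$, the estimation error is a pure quadrature error, and no site carries any randomness of its own.

Limit theory for spatial kernel regression has been developed on expanding regions by \cite{HaLuTr04}, \cite{Je12}, \cite{Ku22} and \cite{KuMa24}, among others. The last two allow infill, but draw the sites at random and assume mixing, as does the high-dimensional Gaussian approximation of \cite{KuKaSh24}. On fixed regions, \cite{DaSt25} and \cite{Hu26} study which covariate effects are consistently estimable. \cite{Ja98} proves mixed normal limits for estimators of the local time of a diffusion on a fixed interval, where a martingale structure is available.

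The closest results concern lattice points, since a kernel estimator counts the sites in a thin strip around a contour of $X$. \cite{Si91}, \cite{Ma92} and \cite{Mi00} prove Poisson limits for random strips of bounded area. For thin annuli of growing area, Bleher and Lebowitz conjectured a normal limit. \cite{HuRu04} and \cite{Wi06} prove it for circles and certain ellipses when the width shrinks more slowly than every power of the radius. Variances are computed by \cite{BlLe95} and \cite{CoGaGi21}. These normal limits depend on Poisson summation, which is not available for irregular sites.

Our main result is that the inference designed for independent data is asymptotically exact for the regional functions, at \emph{every} design whose separation and fill distance are of order $n^{-1/2}$. We require a differentiable covariate field that admits small local shifts, an $\alpha$-H\"older surface $W$ with $\alpha<1/2$, and a bandwidth with $n^{-1}\ll h\ll n^{\alpha-1}$. For the underlying limit theorem this bandwidth condition is also necessary. No interval for the regional mean that is valid over a H\"older ball can be shorter than a multiple of $n^{-\alpha/2}$, and ours come within any diverging factor of this length. We know of no earlier central limit theorem for these estimators on a fixed region with deterministic sites and continuous covariate and error surfaces.

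The proof has two parts. First, we add small independent polynomials to $X$ on finitely many disjoint squares. This hardly changes the law of $X$ and makes the contributions of the squares conditionally independent. The device is a form of the method of admissible shifts in \cite{DaLiSm98}. Second, we verify Lyapunov's condition, which is the main difficulty. A piece of contour of length $\sqrt h$ can pass through about $\sqrt{nh}$ aligned sites, and this is as large as the standard deviation of the whole sum. We show by a multiscale incidence argument that such alignments are rare for every separated design, and we combine the pieces by the $L^4$ estimate of \cite{GuWaZh20}.

Section \ref{Sec2} lists the assumptions. Section \ref{Sec3} contains the limit theorems and the confidence intervals, and Section \ref{Sec4} shows in what sense they are optimal. The proofs are in Appendix A.

\subsection{Notations}
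We write $\|\cdot\|_2$ for the $L^2$ norm and $|A|$ for Lebesgue measure. The norm of $C^\alpha(D)$ is the supremum norm plus the H\"older constant. For a bounded Borel function $a$ on $D$, let
\[
\ell_x(a)=\int_{\{X=x,\ \nabla X\neq0\}}\frac{a}{|\nabla X|}\,d\mathcal H^1,
\]
where $\mathcal H^1$ is arc length. We say that $T_n\to N(0,v)$ \emph{stably}, where $v$ is a function of $X$, if $E[G(X)e^{\ii tT_n}]\to E[G(X)e^{-t^2v/2}]$ for all $t\in\R$ and all bounded Borel $G$.

\section{Assumptions}\label{Sec2}

Fix $\alpha\in(0,1/2)$ and levels $x_1<\dots<x_N$. The field $X$ is a random element of $C^1(D)$. Call $\psi\in C^1(D)$ \emph{admissible} if the law of $X+t\psi$ converges to that of $X$ in total variation as $t\to0$.

\medskip
(A1): \textbf{Assumption on the covariate field}
\begin{itemize}
\item[(i)] Almost surely, $\nabla X$ is H\"older continuous of every order below $1/2$.
\item[(ii)] For every closed square $Q\subset D$ and every neighborhood of $Q$ in $D$, there is $\psi\in C^1(D)$, equal to $1$ on $Q$ and to $0$ outside the neighborhood, such that $\psi P$ is admissible for all polynomials $P$ of degree at most $3$.
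\end{itemize}

(A2): \textbf{Assumption on the sites}

The sites may change with $n$. There are constants $c_0,c_1,C_0>0$ such that, with $\delta=c_0n^{-1/2}$,
\begin{itemize}
\item[(i)] $|s_j-s_k|\ge\delta$ for $j\neq k$;
\item[(ii)] $D$ is partitioned into Borel cells $D_j\ni s_j$ of diameter at most $C_0\delta$, and $\omega_j:=n|D_j|\ge c_1$.
\end{itemize}

(A3): \textbf{Assumption on the kernel and the bandwidth}
\begin{itemize}
\item[(i)] $K$ is a bounded Borel probability density with bounded support.
\item[(ii)] The bandwidth $h=h_n$ satisfies $nh\to\infty$ and $n^{1-\alpha}h\to0$.
\end{itemize}

(A4): \textbf{Assumption on the regression model}

Let $\mathcal E$ be the event that $\ell_{x_l}(1)>0$ for all $l$. On $\mathcal E$, given $X$, let $S_{x_l}$ have law $\ell_{x_l}(\cdot)/\ell_{x_l}(1)$ and be independent of $\varepsilon_1$.
\begin{itemize}
\item[(i)] $P(\mathcal E)>0$. Near each $x_l$, the functions $\mu$ and $\sigma$ are $\alpha$-H\"older, and $\sigma(x_l)>0$.
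\item[(ii)] The $\varepsilon_j$ are i.i.d.\ and independent of $X$, with $E[\varepsilon_1]=0$ and $E[\varepsilon_1^4]<\infty$.
\item[(iii)] $W$ is nonrandom and belongs to a bounded set $\mathcal W\subset C^\alpha(D)$ that is closed under uniform convergence.
\item[(iv)] For each $W\in\mathcal W$ and each $l$, almost surely on $\mathcal E$, the law of $W(S_{x_l})+\varepsilon_1$ given $X$ has at least three support points.
\end{itemize}

\begin{remark}\label{R1}
Condition (A1)(ii) holds for a stationary Gaussian field whose spectral density is at least $c\exp(-|\xi|^{1/3})$. Indeed, there are compactly supported Gevrey cutoffs $\psi$ with $|\hat{\psi P}(\xi)|\le C\exp(-c|\xi|^{1/2})$, and then $\psi P$ lies in the Cameron--Martin space. Hence (A1) covers Gaussian Mat\'ern fields with smoothness at least $3/2$, and also some fields with $C^\infty$ paths. Adding any independent field that satisfies (A1)(i) preserves (A1), so neither stationarity nor Gaussianity is needed. Fields with analytic paths are not covered.
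\end{remark}

\begin{remark}
If (A2)(i) holds and every point of $D$ is within $O(\delta)$ of a site, the Voronoi cells satisfy (A2)(ii). The sites need not have a limiting distribution. If the cells have equal areas, then $\omega_j=1$ and the estimators below are unweighted.

Condition (A4)(iv) holds for a whole ball of $C^\alpha(D)$ if $\varepsilon_1$ has three or more support points. If $\varepsilon_1=0$, it holds when $W$ is nonconstant on some component of each contour. A random $W$ that is independent of $X$ and of the $\varepsilon_j$ is handled by conditioning, so its dependence structure is unrestricted.
\end{remark}

\section{Multivariate central limit theorems for the regional functions}\label{Sec3}

\subsection{Limit theorems}
For $x\in\{x_1,\dots,x_N\}$, the regional density, mean and variance are
\begin{gather*}
f_D(x)=\ell_x(1),\qquad \mu_D(x)=\mu(x)+\sigma(x)E[W(S_x)\mid X],\\
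\sigma_D^2(x)=\sigma^2(x)\operatorname{Var}(W(S_x)+\varepsilon_1\mid X).
\end{gather*}
By the coarea formula these agree with the description in the introduction. Put $k_j(x)=\omega_jK((X(s_j)-x)/h)$ and $Y_j=Y(s_j)$. Suppressing $x$, the estimators are
\[
\hat f=\frac{1}{nh}\sum_jk_j,\qquad \hat\mu=\frac{\sum_jk_jY_j}{\sum_jk_j},\qquad
\hat\sigma^2=\frac{\sum_jk_j(Y_j-\hat\mu)^2}{\sum_jk_j}.
\]
We use the standard errors that one would use for independent observations:
\[
\hat e_f^{\,2}=\frac{\sum_jk_j^2}{(nh)^2},\qquad
\hat e_\mu^{\,2}=\frac{\sum_jk_j^2(Y_j-\hat\mu)^2}{(\sum_jk_j)^2},\qquad
\hat e_{\sigma^2}^{\,2}=\frac{\sum_jk_j^2\{(Y_j-\hat\mu)^2-\hat\sigma^2\}^2}{(\sum_jk_j)^2}.
\]
Ratios with a zero denominator are set to zero.

The basic result concerns the sums
\[
S_n(x,a)=\frac1{\sqrt{nh}}\Big\{\sum_{j=1}^nk_j(x)a(s_j)-nh\,\ell_x(a)\Big\},
\]
whose only source of randomness is $X$. Let $q_n$ be the function equal to $\omega_j$ on $D_j$. It is bounded above and below, so every subsequence has a further subsequence along which $q_n$ converges weakly in $L^2(D)$ to a bounded Borel function $q\ge c_1$.

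\begin{theorem}\label{T1}
Assume (A1), (A2) and (A3), and let $q_n\to q$ weakly. For $l=1,\dots,N$, let $a_{l,n}$ be nonrandom, bounded in $C^\alpha(D)$, and uniformly convergent to $a_l$. Then
\[
\sum_{l=1}^NS_n(x_l,a_{l,n})\to N\Big(0,\ \|K\|_2^2\sum_{l=1}^N\ell_{x_l}(qa_l^2)\Big)\quad\text{stably}.
\]
\end{theorem}

After studentization, convergence of $q_n$ is not needed.

\begin{theorem}\label{T2}
Assume (A1)--(A4). For $F\in\{f,\mu,\sigma^2\}$ let
\[
T_n^F=\left(\frac{\hat F(x_1)-F_D(x_1)}{\hat e_F(x_1)},\dots,\frac{\hat F(x_N)-F_D(x_N)}{\hat e_F(x_N)}\right)^{\top},
\]
and let $\Phi_N$ be the distribution function of $N(0,I_N)$. Then
\[
\sup_{W\in\mathcal W}\ \sup_{z\in\R^N}\big|P_W(T_n^F\le z\mid\mathcal E)-\Phi_N(z)\big|\to0 .
\]
Moreover, $\hat e_F(x_l)=O_P((nh)^{-1/2})$ on $\mathcal E$, uniformly over $\mathcal W$.
\end{theorem}

\begin{remark}
In terms of the spacing, (A3)(ii) reads $\delta^2\ll h\ll\delta^{2-2\alpha}$. As $\alpha\uparrow1/2$, this covers every power of $\delta$ strictly between $\delta^2$ and $\delta$. The DEI conditions of \cite{Ku19} force $h\ll\delta^2$. There a unit square typically contributes no observation to the estimator, so the normal limit has to come from the growth of the region. Here a single square produces it.
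\end{remark}

\subsection{Joint confidence intervals}
For $\tau\in(0,1)$, let $z_\tau$ solve $(2\Phi_1(z_\tau)-1)^N=1-\tau$. By Theorem \ref{T2}, the intervals
\begin{align}\label{CI}
\big[\hat F(x_l)\pm z_\tau\hat e_F(x_l)\big],\quad l=1,\dots,N,
\end{align}
cover $F_D(x_1),\dots,F_D(x_N)$ simultaneously with probability, given $\mathcal E$, tending to $1-\tau$ uniformly over $\mathcal W$. No covariance model or block length is required. The probability is taken over $X$ and the $\varepsilon_j$; it is not conditional on $X$. We make no claim about coverage over a continuum of levels.

\section{Optimality}\label{Sec4}

The first result shows that the bandwidth condition is exact at every design, and that the range of $\alpha$ is exact up to its endpoint.

\begin{proposition}\label{P1}
\begin{itemize}
\item[(i)] Assume (A1), (A2), (A3)(i), $q_n\to q$ weakly and $P(\mathcal E)>0$. If the conclusion of Theorem \ref{T1} holds for all sequences $a_{l,n}$ allowed there, then (A3)(ii) holds.
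\item[(ii)] The statement of Theorem \ref{T1} is false for every $\alpha\in(1/2,1]$.
\end{itemize}
\end{proposition}

We leave the case $\alpha=1/2$ open. The second result applies to all procedures.

\begin{proposition}\label{P2}
Assume (A1), (A2) and (A4)(i)--(ii), and let $\mathcal W$ be the unit ball of $C^\alpha(D)$. Let $\hat I_n$ be any interval computed from $Y_1,\dots,Y_n$ and the whole field $X$, with
\[
\liminf_{n}\inf_{W\in\mathcal W}P_W(\mu_D(x_1)\in\hat I_n\mid\mathcal E)\ge1-\tau .
\]
Then there is $c>0$ such that, for every $W$ of norm at most $1/2$,
\[
\liminf_nP_W(|\hat I_n|\ge cn^{-\alpha/2}\mid\mathcal E)\ge1-2\tau .
\]
\end{proposition}

Take $h=n^{\alpha-1}/\gamma_n^2$, where $\gamma_n\to\infty$ as slowly as we like. Then the intervals (\ref{CI}) have length $O_P(\gamma_nn^{-\alpha/2})$, which matches the lower bound up to the factor $\gamma_n$.

\appendix
\section{Proofs}

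Put
\[
\eta=1-2\alpha,\qquad m=h/\delta^2,\qquad w=h/\delta,\qquad L=\sqrt m,\qquad \varrho=w^{2/5}.
\]
Under (A3) we have $m\asymp nh\to\infty$ and $m\delta^{2\alpha}\to0$, and hence, for large $n$,
\begin{align}\label{range}
\delta\le w\le\delta^\eta .
\end{align}
Fix an even, strictly positive Schwartz probability density $\varphi$ whose Fourier transform vanishes outside $[-1,1]$. All variables denoted by $\zeta$ are i.i.d.\ with density $\varphi$ and independent of $X$, and $E_\zeta$ is expectation given $X$. Let $\mathcal K$ be the class of bounded Borel functions on $\R$ that decay faster than every power.

\subsection{Perturbation of the covariate field}

\begin{lemma}\label{Ltrans}
Let $\psi_1,\dots,\psi_k$ be admissible and $X^H=X+H\sum_i\zeta_i\psi_i$. For every bounded Borel $G$,
\[
\sup_{|\Psi|\le1}\big|E[G(X)\Psi(X)]-E[G(X)\Psi(X^H)]\big|\to0\quad\text{as }H\downarrow0 .
\]
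\end{lemma}

\begin{proof}
By the triangle inequality and dominated convergence, the law of $X^H$ tends to that of $X$ in total variation. So $E[(G\Psi)(X)]-E[(G\Psi)(X^H)]\to0$ uniformly in $\Psi$. It remains to see that $E|G(X^H)-G(X)|\to0$. This is clear for continuous $G$. A general $G$ is approximated by bounded continuous functions in $L^1$ of the law of $X$, and total variation convergence carries the approximation over to $X^H$.
\end{proof}

Taking $Q=D$ in (A1)(ii) shows that affine functions are admissible.

\begin{lemma}\label{Lcont}
Fix $x\in\R$ and a bounded Borel function $\beta$ on $D$. The following hold almost surely.
\begin{itemize}
\item[(i)] The contour $\{X=x\}$ contains no critical point of $X$ and no corner of $D$, and it meets the sides of $D$ transversally. For $t$ near $x$, $|\ell_t(a)-\ell_x(a)|\le C(X)\|a\|_{C^\alpha}|t-x|^\alpha$.
\item[(ii)] If $|k(s,t)|\le C(1+|t|)^{-2}$, and $k$ is continuous or does not depend on $s$, then
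\[
\lim_{b\downarrow0}\frac1b\int_D\beta(s)\,k\Big(s,\frac{X(s)-x}b\Big)ds=\ell_x\Big(\beta\int k(\cdot,t)\,dt\Big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma \ref{Ltrans}, an event that is null for every $X^H$ is null for $X$.

(i) Fix $X$ and $\gamma\in(1/3,1/2)$. Suppose that $A$ is affine and that $X+A$ has a critical point at level $x$ in a given square of side $b$. At the center of the square, $|\nabla(X+A)|\le Cb^\gamma$ and $|X+A-x|\le Cb^{1+\gamma}$. Such $A$ form a set of measure $O(b^{1+3\gamma})$. Summing over $b^{-2}$ squares and letting $b\to0$ shows that almost no $A$ produces a critical point at level $x$. For the sides and corners, add a constant and use Sard's theorem in dimension one.

Near each point of the contour we can now name the coordinates $(u,v)$ so that $\{X=t\}$ is a graph $v=v_t(u)$ with $v_t$ Lipschitz in $t$. At a boundary point we take $v$ along the side. Locally, $\ell_t(a)=\int(a/|\partial_vX|)(u,v_t(u))\,du$, and a partition of unity gives the H\"older bound.

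(ii) By the coarea formula, $t\mapsto\ell_t(\beta1_I)$ is integrable for every rectangle $I$. Almost every level is a Lebesgue point of these functions for all $I$ with rational corners. Adding a constant shows that $x$ is such a level almost surely. The region where $|X-x|$ is bounded below is negligible, so the claim follows when $k$ is constant in $s$ on each piece of a finite partition into rational rectangles. A continuous $k$ is within $\epsilon(1+|t|)^{-3/2}$ of such a function, and $\ell_t(1)$ is bounded near $x$.
\end{proof}

For any $K\in\mathcal K$ define
\[
\widetilde S_n(x,\beta,K)=\frac1{\sqrt{nh}}\Big\{\sum_j\omega_j\beta(s_j)K\Big(\frac{X(s_j)-x}h\Big)-n\int_D\beta\,K\Big(\frac{X-x}h\Big)\Big\}.
\]
Let $S_n(x,\beta,K)$ be the same expression with the centering $nh\,\ell_x(\beta)\int K$. By Lemma \ref{Lcont}(i), uniformly over bounded sets of $a\in C^\alpha(D)$,
\begin{align}\label{bias}
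\widetilde S_n(x,a,K)-S_n(x,a,K)=O(\sqrt{nh}\,h^\alpha)\to0\quad\text{almost surely}.
\end{align}

\begin{lemma}\label{L2}
Let $K\in\mathcal K$. Let $\beta_n$ be nonrandom and uniformly bounded, with $|\beta_n-\beta_n(s_j)|\le C\delta^\alpha$ on each $D_j$.
\begin{itemize}
\item[(i)] For each $\epsilon>0$ there is $C_\epsilon$, independent of $K$ and $(\beta_n)$, such that
\[
\limsup_nP(|\widetilde S_n(x,\beta_n,K)|>\epsilon)\le\epsilon+C_\epsilon\|K\|_2^2\limsup_n\|\beta_n\|_2^2 .
\]
\item[(ii)] If $\beta_n\to\beta$ weakly, then $(nh)^{-1}\sum_j\omega_j\beta_n(s_j)K((X(s_j)-x)/h)\to\ell_x(\beta)\int K$ in probability.
\end{itemize}
\end{lemma}

\begin{proof}
Let $X^H(s)=X(s)+H\{\zeta_0+(\zeta_1,\zeta_2)\cdot s\}$. For a finite signed measure $\nu$ on $D$, bound the density of $H\zeta_0$ by $C/H$ and apply Plancherel's theorem in that variable. This gives
\begin{align}\label{planch}
E_\zeta\Big(\int K\Big(\frac{X^H-x}h\Big)d\nu\Big)^2\le\frac{Ch^2}H\int|\hat K(h\xi)|^2J_\nu(\xi)\,d\xi,
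\end{align}
where $C$ is absolute and
\begin{gather*}
J_\nu(\xi)=E_\zeta\Big|\int e^{\ii\xi X^H}d\nu\Big|^2=\iint\Gamma_\xi\,d\nu\,d\nu,\\
\Gamma_\xi(s,t)=e^{\ii\xi(X(s)-X(t))}(\hat\varphi\otimes\hat\varphi)(H\xi(s-t)).
\end{gather*}
Note that $\Gamma_\xi(s,t)=0$ when $|s-t|\ge2/(H|\xi|)$. In the rest of this proof, $O(\cdot)$ may depend on $X$, $H$, $K$ and the bounds on $\beta_n$.

(i) Take $\nu=\sum_j\nu_j$, where $\nu_j$ is an atom of mass $\omega_j\beta_n(s_j)$ at $s_j$ minus $n\beta_n1_{D_j}ds$. For $|\xi|>2/(H\delta)$, treating the atomic and continuous parts separately gives
\[
J_\nu(\xi)\le2\sum_j\omega_j^2\beta_n(s_j)^2+O(n^2\xi^{-2}).
\]
Now let $|\xi|\le2/(H\delta)$. Each $\nu_j$ has total variation $O(1)$, total mass $O(\delta^\alpha)$ and support of diameter $O(\delta)$. The first derivatives of $\Gamma_\xi$ are $O(|\xi|)$ and its mixed derivatives in $s$ and $t$ are $O(\xi^2)$. Hence $\iint\Gamma_\xi\,d\nu_j\,d\nu_k=O((\delta^\alpha+|\xi|\delta)^2)$, and only $O(n^2(1+|\xi|)^{-2})$ pairs $(j,k)$ contribute. Inserting both bounds in (\ref{planch}),
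\[
E_\zeta\big[\widetilde S_n(X^H)^2\big]\le CH^{-1}\|K\|_2^2\big(\|\beta_n\|_2^2+o(1)\big)+O(nh\delta^{2\alpha}),
\]
where $C$ depends only on the constants in (A2). The last term tends to zero. Choose $H$ by Lemma \ref{Ltrans}, and apply Chebyshev's inequality given $X$ and then Fatou's lemma.

(ii) The last display shows that $\widetilde S_n(x,\beta_n,K)=O_P(1)$. So the sum may be replaced by $h^{-1}\int\beta_nK((X-x)/h)$. For $\nu=(\beta_n-\beta)ds$, we have $J_\nu(\xi)=O((1+|\xi|)^{-2})$, and $J_\nu(\xi)\to0$ for each $\xi$. By (\ref{planch}) and Lemma \ref{Ltrans} we may therefore replace $\beta_n$ by $\beta$. Lemma \ref{Lcont}(ii) finishes the proof.
\end{proof}

\subsection{A fourth moment inequality for separated points}

This subsection is deterministic. We assume (\ref{range}) and that $\delta$ is small. Let $g$ be a Schwartz function whose Fourier transform has compact support in $\R\setminus\{0\}$. We consider finite $\delta$-separated families of points $p=(u_p,y_p)$ with coefficients $|a_p|\le1$. Constants depend only on $g$ and $\eta$.

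We will often replace $y_p$ by $y_p+P(u_p)$, where $P$ is $\Lambda$-Lipschitz, and call this \emph{shearing}. After shearing, each square of side $\delta$ contains at most $C(1+\Lambda)$ points. The family is then a union of $C(1+\Lambda)$ separated families, so the bounds below hold up to a power of $1+\Lambda$.

\begin{proposition}\label{key}
Suppose that all $u_p$ lie in an interval $B\subset[-1,1]$ of length at most $\varrho$. Let $P_z(u)=z_0+z_1u+z_2u^2$ and $F(z)=\sum_pa_pg((y_p+P_z(u_p))/h)$. Then, for some $c>0$,
\[
\int_{[-1,1]^3}|F|^4\le C\varrho\,(m+\delta^cm^2).
\]
\end{proposition}

We first treat intervals of length about $\sqrt h$, over which the curves are essentially straight. Part (ii) below rests on a weak Szemer\'edi--Trotter bound for tubes. Sharp bounds of this kind for well spaced configurations are due to \cite{GuSoWa19}; we prove directly what we need.

\begin{lemma}\label{flat}
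Suppose that $|u_p|\le\sqrt h$ for all $p$. Let $g_p=g((y_p+z_0+z_1u_p)/h)$ and $G=\sum_pa_pg_p$.
\begin{itemize}
\item[(i)] For $\sqrt h\le\Delta\le1$,
\[
\Delta^{-3}\int_{|z_0|\le\Delta^2,\,|z_1|\le\Delta}|G|^2\le CL\Big(\frac h{\Delta^2}+w\Big)\Big(1+\frac w\Delta\Big).
\]
\item[(ii)] If $m\ge\delta^{-1/50}$, then $\int_{[-1,1]^2}|G|^4\le C\delta^cL^3w$ for some $c>0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The left side is at most $CE|G|^2$, where $(z_0,z_1)=(\Delta^2\zeta_0,\Delta\zeta_1)$. By Fourier inversion, $E[g_p\overline{g_{p'}}]=0$ unless some $t,t'\in\operatorname{supp}\hat g$ satisfy $|t-t'|\le h/\Delta^2$ and $|tu_p-t'u_{p'}|\le h/\Delta$. Since $|u_{p'}|\le\Delta$, this forces $|u_p-u_{p'}|\le Ch/\Delta$. Cut the $u$-axis into intervals $I$ of length $\delta+h/\Delta$. Then
\[
E|G|^2\le C\sum_IE\Big(\sum_{u_p\in I}|g_p|\Big)^2 .
\]
In a vertical column of width $\delta$, at most $C(1+|z_1|)$ of the numbers $y_p+z_1u_p$ lie in any interval of length $\delta$. Since $h\le\delta$,
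\[
\sum_{u_p\in I}|g_p|\le C(1+|z_1|)(1+w/\Delta).
\]
There are $O(L)$ columns in all, so
\[
\sum_pE\big[|g_p|\,\big|\,z_1\big]\le\frac{Ch}{\Delta^2}\sum_p\Big(1+\frac{|y_p+z_1u_p|}{\Delta^2}\Big)^{-2}\le C(1+|z_1|)\frac{Lh}{\Delta^2}\Big(1+\frac{\Delta^2}\delta\Big).
\]
Multiplying the last two bounds and averaging over $z_1$ proves (i).

(ii) (Step 1): Reduction to rich tubes. Let $k=\lceil2/\eta\rceil$ and $\lambda=\delta^\epsilon$, where
\[
0<\epsilon<\min\{1/(100k),\ \eta/(8k+12)\}.
\]
Put $h'=h/\lambda$ and $w'=w/\lambda$. Let $\mathcal N(z)$ be the number of points in the tube $|y+z_0+z_1u|\le h'$. On $[-1,1]^2$ we have $|G|\le CL$, and $|G|\le C(\mathcal N+1)$ by the decay of $g$. Since $\lambda L\ge1$, part (i) with $\Delta=1$ gives
\begin{align}\label{split}
\int_{[-1,1]^2}|G|^4\le C\lambda^2L^3w+CL^4|\mathcal R|,\qquad \mathcal R=\{z\in[-1,1]^2:\mathcal N(z)\ge\lambda L\}.
\end{align}

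(Step 2): Richness at all scales. Let $r_i=L^{i/k}$ and $\lambda'=\lambda/(6k)$. We have $\delta^{-1/(100k)}\le r_1\le\delta^{-\eta/4}$, so that $\lambda'r_1\to\infty$ and $w'r_1\le1$. Let $\Theta_p$ be the set of $t\in[-1,1]$ such that, for each $i=1,\dots,k$, at least $\lambda'r_i$ points $p'$ satisfy
\begin{align}\label{rich}
|u_{p'}-u_p|\le r_i\delta,\qquad|y_{p'}-y_p+t(u_{p'}-u_p)|\le2h' .
\end{align}
Let $z\in\mathcal R$. For each $i$, cut $[-\sqrt h,\sqrt h]$ into at most $3L/r_i$ intervals of length at most $r_i\delta$. Mark the points of the tube that lie over an interval carrying fewer than $\lambda'r_i$ points of the tube. At most $3k\lambda'L=\lambda L/2$ points are marked in all, and $z_1\in\Theta_p$ for every unmarked point $p$ of the tube. Thus
\[
1_{\mathcal R}(z)\le\frac2{\lambda L}\sum_p1\{|y_p+z_0+z_1u_p|\le h'\}\,1\{z_1\in\Theta_p\}.
\]
Only points with $|y_p|\le3$ matter, and there are $O(L/\delta)$ of them. Hence $|\mathcal R|\le C\lambda^{-1}w'\max_p|\Theta_p|$.

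(Step 3): The measure of $\Theta_p$. Let $J$ be an interval of length $1/r_i$, and let $\mathcal T$ be a maximal $(w'/r_i)$-separated subset of $\Theta_p\cap J$. The points that satisfy (\ref{rich}) for some $t\in\mathcal T$ lie in a parallelogram of width $2r_i\delta$ and height $O(\delta)$. So there are at most $Cr_i$ of them.

For fixed $t$, at most $C(1+c\lambda'r_i)$ of the points in (\ref{rich}) have $|u_{p'}-u_p|\le c\lambda'r_i\delta$. For small $c$ this is at most $\lambda'r_i/2$. Each of the other points satisfies (\ref{rich}) only for slopes in an interval of length $Cw'/(\lambda r_i)$, hence for at most $C/\lambda$ members of $\mathcal T$. Double counting gives $\#\mathcal T\cdot\lambda'r_i/2\le Cr_i/\lambda$.

Therefore $\Theta_p\cap J$ is covered by $C\lambda^{-2}$ intervals of length $w'/r_i\le1/r_{i+1}$. Start from $3r_1$ intervals of length $1/r_1$ and apply this for $i=1,\dots,k$. We obtain $|\Theta_p|\le Cr_1\lambda^{-2k}w'/L$, and so
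\[
|\mathcal R|\le C\lambda^{-2k-3}r_1w^2/L\le C\delta^{\eta/2}w/L .
\]
With (\ref{split}), this proves (ii).
\end{proof}

To combine the straight pieces we use Theorem 1.3 of \cite{GuWaZh20}, in the following coordinates. Let $\theta$ run over the dyadic subintervals of $[-1,1]$ with length in $[\sqrt h,2\sqrt h)$, and fix a compact interval $T\subset\R\setminus\{0\}$. Suppose that $f_\theta$ is a Schwartz function on $\R^3$ whose Fourier transform is supported within distance $1$ of $\{t(1,u,u^2)/h:t\in T,\ u\in\theta\}$. Then, for every $\epsilon>0$,
\begin{align}\label{GWZ}
\int_{\R^3}\Big|\sum_\theta f_\theta\Big|^4\le C_\epsilon h^{-\epsilon}\sum_\Delta\Sigma_\Delta,\qquad
\Sigma_\Delta=\sum_{|I|=\Delta}\sum_U\frac1{|U|}\Big(\int_U\sum_{\theta\subset I}|f_\theta|^2\Big)^2 .
\end{align}
Here $\Delta\in[\sqrt h,1]$ is dyadic, $I$ is a dyadic interval with center $c_I$, and $U$ runs over a tiling of $\R^3$ by translates of
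\[
\{z:\ |P_z(c_I)|\le\Delta^2,\ |P_z'(c_I)|\le\Delta,\ |z_2|\le1\}.
\]
To recover their formulation, map the cone $\xi_0\xi_2=\xi_1^2$ linearly onto the circular cone, rescale with $R\asymp1/h$, and split into boundedly many pieces. Their theorem holds for any decomposition with the stated Fourier supports.

\begin{proof}[Proof of Proposition \ref{key}]
(Step 1): The case $m\ge\delta^{-1/50}$. Treating positive and negative frequencies separately, we may assume $\operatorname{supp}\hat g\subset T$. Let $F_\theta$ be the part of $F$ with $u_p\in\theta$, and let $f_\theta(z)=F_\theta(z)\prod_{i=0}^2\varphi(z_i/2)$. These functions satisfy the hypothesis of (\ref{GWZ}), and $|F|\le C|\sum_\theta f_\theta|$ on $[-1,1]^3$.

Let $\theta\subset I$ have center $c_\theta$, and let the tile $U$ have center $z^*$. In the coordinates $(P_z(c_\theta),P_z'(c_\theta),z_2)$, the tile is covered by $O(1)$ boxes with half-sides $(\Delta^2,\Delta,1)$. On each box, fix $z_2$ and absorb the center of the box and the quadratic term into $y_p$. This is a shear with $\Lambda\le C(1+|z^*|)$, and the decay of $\varphi$ absorbs its cost. Lemma \ref{flat}(i) gives
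\begin{align}\label{local}
\frac1{|U|}\int_U|f_\theta|^2\le CL\Big(\frac h{\Delta^2}+w\Big)\Big(1+\frac w\Delta\Big).
\end{align}
The same argument, summed over unit boxes, gives $\int|f_\theta|^2\le CLw$ and $\int|f_\theta|^4\le C\delta^cL^3w$. At most $C\varrho/\sqrt h$ intervals $\theta$ meet $B$, and $Lw/\sqrt h=m$. Hence
\begin{align}\label{sums}
\sum_\theta\int|f_\theta|^2\le C\varrho m,\qquad\sum_\theta\int|f_\theta|^4\le C\delta^c\varrho m^2 .
\end{align}

Let $\kappa=\delta^{-c/2}$. If $\Delta\le\kappa\sqrt h$, two applications of the Cauchy--Schwarz inequality give
\[
\Sigma_\Delta\le\sum_I\int\Big(\sum_{\theta\subset I}|f_\theta|^2\Big)^2\le\kappa\sum_\theta\int|f_\theta|^4\le C\delta^{c/2}\varrho m^2 .
\]
If $\Delta>\kappa\sqrt h$, at most $C\min(\Delta,\varrho)/\sqrt h$ intervals $\theta\subset I$ contribute. By (\ref{local}),
\begin{align*}
\frac1{|U|}\int_U\sum_{\theta\subset I}|f_\theta|^2&\le C\,\frac{\min(\Delta,\varrho)}\delta\Big(\frac h{\Delta^2}+w\Big)\Big(1+\frac w\Delta\Big)\\
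&\le Cm\Big(\frac\delta\Delta+\frac h{\Delta^2}+\varrho+w\Big)\le Cm(\kappa^{-1}+\varrho).
\end{align*}
With the first bound in (\ref{sums}), this gives $\Sigma_\Delta\le C\varrho m^2(\kappa^{-1}+\varrho)$. Since $\varrho\le\delta^{2\eta/5}$, every scale gains a fixed power of $\delta$. There are $O(\log(1/\delta))$ scales, so (\ref{GWZ}) with small $\epsilon$ proves the claim.

(Step 2): The case $1\le m<\delta^{-1/50}$. For nonnegative numbers $b_p$,
\[
\Big(\sum_pb_p\Big)^4\le C\sum_pb_p^4+C\sum_{p_1,\dots,p_4\ \mathrm{distinct}}b_{p_1}b_{p_2}b_{p_3}b_{p_4},
\]
as one sees by distinguishing whether the largest term exceeds one sixth of the sum. Take $b_p=|g((y_p+P_z(u_p))/h)|$. The first sum has integral at most $Ch\varrho/\delta^2=C\varrho m$.

Put $h'=h\delta^{-1/200}$ and $m'=h'/\delta^2\le\delta^{-1/40}$. Let $\mathcal N(z)$ count the points with $|y_p+P_z(u_p)|\le h'$. Then $\mathcal N\le C\varrho/\delta$, and the second sum is at most $C(\varrho/\delta)\mathcal N(\mathcal N-1)(\mathcal N-2)+O(\delta)$.

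Consider three points that lie in such a strip for some $z\in[-1,1]^3$. Their $u$-coordinates are $c\delta$-separated. Label them so that the smallest gap is $|u_{p_1}-u_{p_2}|\asymp r_1$. The other two gaps are then of the same order $r_2$, where $r_1\le r_2$ are dyadic. By Vandermonde's determinant, the set of $z$ for which all three are in the strip has volume at most $Ch'^3/(r_1r_2^2)$.

There are $O(\varrho/\delta^2)$ choices of $p_1$ and then $O(r_1^2/\delta^2)$ choices of $p_2$. The point $p_3$ lies within vertical distance $C(r_2^2+h'r_2/r_1)\le C\varrho^2$ of the line through $p_1$ and $p_2$. Since $\varrho^2\ge\delta$, there are $O(r_2\varrho^2/\delta^2)$ choices of $p_3$. Summing over $r_1$ and $r_2$,
\[
\frac\varrho\delta\int_{[-1,1]^3}\mathcal N(\mathcal N-1)(\mathcal N-2)\le C\varrho\,\frac{m'^3\varrho^3}\delta\log^2(1/\delta)\le C\varrho,
\]
because $\varrho\le\delta^{0.39}$ and $m'^3\le\delta^{-0.075}$.
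\end{proof}

\subsection{Moments of the sum over one square}

Fix a realization of $X$ and a closed square $Q\subset D$ of side at most $r$. Name the two coordinates $(u,v)$, in either order, and suppose that $|\partial_vX|\ge1/M$ and $|\nabla X|\le M$ on $Q$. For $s_j\in Q$, the points $(u_j,y_j)=(u(s_j),X(s_j)-x)$ are $c(M)\delta$-separated. So they form a bounded number of $\delta$-separated families.

Let $g$ be real and as above, and let $a$ be continuous and supported in $Q$. Put $P_\zeta(u)=\sum_{i=0}^3\zeta_iu^i$, and let $\varphi_u$ be its density. Define
\begin{align}\label{Zdef}
g_j=g\Big(\frac{y_j+HP_\zeta(u_j)}h\Big),\qquad Z=\frac1{\sqrt{nh}}\sum_{s_j\in Q}\omega_ja(s_j)g_j .
\end{align}

\begin{lemma}\label{cell}
Fix $H\in(0,1]$ and let $q_n\to q$ weakly. Then $E_\zeta[Z]=0$ for large $n$,
\[
E_\zeta[Z^2]\to\frac{\|g\|_2^2}H\int_Dq(s)a^2(s)\,\varphi_{u(s)}\Big(\frac{X(s)-x}H\Big)ds,
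\]
and $\limsup_nE_\zeta[Z^4]\le Cr^2$. The constant $C$ depends only on $M$, $g$, $\sup|a|$ and the constants in (A2). In particular, it does not depend on $H$.
\end{lemma}

\begin{proof}
(Step 1): Two decorrelation facts. Consider $k\le4$ indices, not necessarily distinct, and call them $1,\dots,k$. By Fourier inversion, $E_\zeta[g_1\cdots g_k]=0$ unless some $t_i\in\operatorname{supp}\hat g$ satisfy $|\sum_it_iu_i^d|\le h/H$ for $d=0,1,2,3$. Testing against the polynomial $\prod_{i'\ne i}(u-u_{i'})$ shows that
\begin{align}\label{reson}
E_\zeta[g_1\cdots g_k]\neq0\quad\Longrightarrow\quad\prod_{i'\neq i}|u_i-u_{i'}|\le Ch/H\ \text{ for every }i .
\end{align}
Next, for every $A>0$,
\begin{align}\label{negl}
i\neq j,\quad|u_i-u_j|\le\delta w^{1/10}\quad\Longrightarrow\quad E_\zeta|g_ig_j|=O(\delta^A).
\end{align}
Indeed, such a pair has $|y_i-y_j|\ge c\delta$. Unless $|\zeta|\ge c'w^{-1/10}$, the arguments of $g_i$ and $g_j$ then differ by at least $c/(2w)$. Now use $w\le\delta^\eta$ and the decay of $g$ and $\varphi$.

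(Step 2): The first two moments. The case $k=1$ of (\ref{reson}) gives $E_\zeta[Z]=0$. The case $k=2$ and (\ref{negl}) show that the off-diagonal part of $E_\zeta[Z^2]$ tends to zero. On the diagonal,
\[
E_\zeta[g_j^2]=\frac hH\big\{\|g\|_2^2\,\varphi_{u_j}(y_j/H)+o(1)\big\}
\]
uniformly in $j$. Since $\omega_j^2/n=\int_{D_j}q_n$, the stated limit follows.

(Step 3): The fourth moment. Cut $[0,1]$ into consecutive intervals $B$ of length $\varrho$, the last possibly shorter. Let $F_B$ be the part of $\sqrt{nh}\,Z$ with $u_j\in B$, and expand $E_\zeta(\sum_BF_B)^4$.

The terms whose four intervals lie among four consecutive ones contribute at most $C\sum_BE_\zeta[F_B^4]$. To bound this, condition on $\zeta_3$, cover the range of $H(\zeta_0,\zeta_1,\zeta_2)$ by unit cubes, shear, and apply Proposition \ref{key}. We get
\[
\sum_BE_\zeta[F_B^4]\le C_H(m+\delta^cm^2)=o(m^2).
\]

In each remaining term, a gap of length at least $\varrho$ divides the four sites into two groups. If one group is a single site, the expectation vanishes by (\ref{reson}), since $\varrho^3/h\to\infty$. If both groups are pairs, (\ref{reson}) forces the two $u$-coordinates in each pair to be within $C_Hh/\varrho^2=C_H\delta w^{1/5}$ of each other. By (\ref{negl}), the term is negligible unless each pair is a repeated site. So the remaining terms contribute at most
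\begin{align}\label{pairs}
C\sum_{|u_i-u_j|\ge\varrho}E_\zeta[g_i^2g_j^2]+o(1).
\end{align}
The vector $(P_\zeta(u_i),\{P_\zeta(u_j)-P_\zeta(u_i)\}/(u_j-u_i))$ has a density bounded by $C(1+|t|)^{-2}(1+|t'|)^{-2}$, uniformly in $i$ and $j$. For large $n$ we have $H\varrho\ge\delta\ge h$. With $b=|u_i-u_j|\ge\varrho$, it follows that
\[
E_\zeta[g_i^2g_j^2]\le\frac{Ch^2}{H^2b}\Big(1+\frac{|y_i|}H\Big)^{-2}\Big(1+\frac{|y_i-y_j|}{Hb}\Big)^{-2}.
\]
A rectangle with sides $b$ and $Hb$ contains $O(Hb^2/\delta^2)$ points. Summing over $j$ and over dyadic ranges of $b\le r$ gives $Ch^2r(H\delta^2)^{-1}(1+|y_i|/H)^{-2}$. The sum of $(1+|y_i|/H)^{-2}$ over $i$ is $O(rH/\delta^2)$. Hence (\ref{pairs}) is at most $Cr^2m^2+o(1)$, and $m\asymp nh$.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{T1}]
By scaling the weights, it is enough to consider the characteristic function at $t=1$.

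(Step 1): Reductions. By (\ref{bias}) and Lemma \ref{L2}(i), we may replace $a_{l,n}$ by $a_l$. Real Schwartz functions $g$ with $\hat g$ compactly supported in $\R\setminus\{0\}$ are dense in $L^2(\R)$. For the same reasons, it therefore suffices to prove the theorem for $S_n(x_l,a_l,g)$. These sums have no centering term, since $\int g=0$.

For $1/r\in\mathbb N$, divide $D$ into squares of side $r$. Choose a smooth $\chi_r:D\to[0,1]$ that vanishes near their boundaries and satisfies $\|1-\chi_r\|_2\le r$. Put
\[
T_{n,r}=\sum_lS_n(x_l,a_l\chi_r,g),\qquad v_r=\|g\|_2^2\sum_l\ell_{x_l}(qa_l^2\chi_r^2).
\]
By (\ref{bias}) and Lemma \ref{L2}(i), the effect of inserting $\chi_r$ vanishes in probability as $n\to\infty$ and then $r\to0$. The coarea formula gives $E_\zeta[\ell_{x-H\zeta_0}(1-\chi_r^2)]\le Cr/H$. By Lemma \ref{Ltrans}, $v_r$ therefore converges in probability to the desired variance. It remains to show that, for $|G|\le1$,
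\begin{align}\label{goal}
\lim_{r\to0}\limsup_n\big|E[G(X)(e^{\ii T_{n,r}}-e^{-v_r/2})]\big|=0 .
\end{align}

(Step 2): Perturbation. In the interior of the $i$th grid square, choose a closed square $Q_i$ that contains the corresponding part of the support of $\chi_r$. By (A1)(ii), choose $\psi_i$ equal to $1$ on $Q_i$ and to $0$ outside the grid square. Call $Q_i$ active if it meets one of the $N$ contours.

Let $\Omega_M$ be the event that $|\nabla X|\le M$ and that, for all $r<1/M$, the following hold: there are at most $M/r$ active squares, each meets only one contour, and on each of them one partial derivative of $X$ is at least $1/M$ in absolute value. By Lemma \ref{Lcont}(i), $P(\Omega_M)\to1$. We may therefore assume that $G$ vanishes outside $\Omega_M$ and that $r<1/M$.

For an active square, let $u^{(i)}$ be the other coordinate. With independent vectors $\zeta^{(i)}\in\R^4$, set
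\[
X^H=X+H\sum_{i\ \mathrm{active}}\psi_i\,P_{\zeta^{(i)}}(u^{(i)}).
\]
The list of active squares and coordinates depends on $X$, but for fixed $r$ it takes finitely many values. Apply Lemma \ref{Ltrans} to $G$ times the indicator of each value. It follows that replacing $T_{n,r}(X)$ by $T_{n,r}(X^H)$ in (\ref{goal}) causes an error that tends to zero with $H$, uniformly in $n$.

(Step 3): Normal approximation. Fix $X$ and write $T_{n,r}(X^H)=\sum_{i\ \mathrm{active}}Z_i+R_n$. Here $Z_i$ is the contribution of $Q_i$ at the level whose contour it meets. The $Z_i$ are independent and of the form (\ref{Zdef}).

The term $R_n$ collects the pairs $(i,l)$ for which $\min_{Q_i}|X-x_l|>0$. It tends to zero whenever $\sup|X^H-X|$ is smaller than all these minima. The conditional probability of that event tends to one as $H\to0$.

By Lyapunov's bound and Lemma \ref{cell},
\begin{align*}
&\limsup_n\Big|E_\zeta\big[e^{\ii\sum_iZ_i}\big]-e^{-\sum_iE_\zeta[Z_i^2]/2}\Big|\\
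&\qquad\le C\sum_i\limsup_n\big(E_\zeta[Z_i^4]\big)^{3/4}\le C_M\,r^{-1}r^{3/2}.
\end{align*}
By Lemmas \ref{cell} and \ref{Lcont}(ii), $\lim_{H\to0}\lim_n\sum_iE_\zeta[Z_i^2]=v_r$ almost surely. Let $n\to\infty$ and then $H\to0$, using dominated convergence. The upper limit in (\ref{goal}) is at most $C_M\sqrt r$, which proves (\ref{goal}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
It suffices to prove the conclusions along an arbitrary sequence $W_n\in\mathcal W$. Passing to subsequences, we may assume that $q_n\to q$ weakly and that $W_n\to W\in\mathcal W$ uniformly. Let $V_j=W_n(s_j)+\varepsilon_j$. For a polynomial $A$ of degree at most $4$, put $\overline A_n(s)=E[A(W_n(s)+\varepsilon_1)]$. These functions are bounded in $C^\alpha(D)$ and converge uniformly to a limit $\overline A$.

(Step 1): Laws of large numbers. In probability,
\begin{align}\label{LLN}
\frac1{nh}\sum_jk_jA(V_j)\to\ell_x(\overline A),\qquad\frac1{nh}\sum_jk_j^2A(V_j)\to\|K\|_2^2\,\ell_x(q\overline A).
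\end{align}
With $\overline A_n(s_j)$ in place of $A(V_j)$, this is Lemma \ref{L2}(ii) applied to $(\overline A_n,K)$ and to $(q_n\overline A_n,K^2)$. Given $X$, the differences are weighted sums of independent, centered and uniformly integrable variables. The weights have sum $O_P(1)$ and maximum $O(1/(nh))$, so these sums tend to zero.

(Step 2): Joint normality. For $A$ of degree at most $2$, let
\begin{align*}
U_n(x,A)&=\frac1{\sqrt{nh}}\Big\{\sum_jk_jA(V_j)-nh\,\ell_x(\overline A_n)\Big\}\\
&=S_n(x,\overline A_n)+\frac1{\sqrt{nh}}\sum_jk_j\{A(V_j)-\overline A_n(s_j)\}.
\end{align*}
Given $X$, the last sum satisfies Lindeberg's condition. By Lemma \ref{L2}(ii), its conditional variance tends in probability to $\|K\|_2^2\,\ell_x(q\{\overline{A^2}-(\overline A)^2\})$. For large $n$, different levels use disjoint sets of sites.

Combine this with Theorem \ref{T1}. The $U_n(x_l,A)$ converge jointly and stably to variables that, given $X$, are centered Gaussian, linear in $A$ and independent across $l$, with variances $\|K\|_2^2\,\ell_{x_l}(q\overline{A^2})$. By linearity and stability, the coefficients of $A$ may also be almost surely convergent functions of $X$.

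(Step 3): Studentization. Fix $x=x_l$. Whenever $k_j\ne0$,
\[
Y_j=\mu(x)+\sigma(x)V_j+O(h^\alpha)(1+|V_j|).
\]
The remainder is negligible by (\ref{LLN}), since $\sqrt{nh}\,h^\alpha\to0$. The statistics are invariant under increasing affine maps of the response, so we may take $Y_j=V_j$. Let $A_1(v)=v-\mu_D$ and $A_2(v)=(v-\mu_D)^2-\sigma_D^2$. For both, the centering in $U_n$ vanishes. On $\mathcal E$,
\begin{gather*}
\sqrt{nh}(\hat f-f_D)=U_n(x,1),\qquad\sqrt{nh}(\hat\mu-\mu_D)=U_n(x,A_1)/\hat f+o_P(1),\\
\sqrt{nh}(\hat\sigma^2-\sigma_D^2)=U_n(x,A_2)/\hat f+o_P(1).
\end{gather*}
By (\ref{LLN}), $nh\,\hat e_F^{\,2}$ converges in probability to the corresponding conditional variance in each case. These variances are positive on $\mathcal E$, by $q\ge c_1$ and (A4)(iv). Stable convergence now gives $T_n^F\to N(0,I_N)$ in distribution, given $\mathcal E$. The convergence of distribution functions is uniform because $\Phi_N$ is continuous.
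\end{proof}

For the last two proofs, let $d_n(s)$ be the distance from $s$ to the nearest site. Then $d_n^\alpha$ vanishes at the sites, tends to zero uniformly, and has $C^\alpha$ norm at most $2$ for large $n$. Moreover, almost surely,
\begin{align}\label{dist}
\liminf_n\delta^{-\alpha}\ell_x(d_n^\alpha)\ge\ell_x(1)/8 .
\end{align}
To see this, take an arc of the contour of length $\delta/2$. By separation, at most one site lies within $\delta/16$ of it. For large $n$ the arc is nearly straight, so $d_n\ge\delta/16$ on at least half of it. Since $1/|\nabla X|$ is continuous on the contour and $16^{-\alpha}\ge1/4$, (\ref{dist}) follows.

\begin{proof}[Proof of Proposition \ref{P1}]
(i) We have $S_n(x_1,1)\ge-\sqrt{nh}\,\ell_{x_1}(1)$. If $nh$ were bounded along a subsequence, this would contradict the nondegenerate conditionally normal limit on $\mathcal E$. Next, the conclusion of Theorem \ref{T1} requires $S_n(x_1,d_n^\alpha)=-\sqrt{nh}\,\ell_{x_1}(d_n^\alpha)$ to tend to zero in probability. By (\ref{dist}), $nh\delta^{2\alpha}\to0$.

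(ii) Let $n$ be a perfect square and take the centers of a square grid, with $\omega_j=1$. Let $X$ be a $C^\infty$ field from Remark \ref{R1}, and let $K$ be smooth. Let $a\in C_c^\infty((0,1)^2)$ satisfy $P(\ell_{x_1}(a^2)>0)>0$. Take $h=n^{-1/2+\kappa}$ with $0<\kappa<\min\{\alpha-1/2,1/6\}$, so that (A3)(ii) holds.

By Poisson summation, $\widetilde S_n(x_1,a,K)=O(n(\delta/h)^A)$ for every $A$. Also, $t\mapsto\ell_t(a)$ is Lipschitz near $x_1$, so $S_n-\widetilde S_n=O(\sqrt{nh^3})\to0$. Thus $S_n(x_1,a)\to0$ almost surely, although the asserted limit is nondegenerate.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P2}]
For large $n$, both $W$ and $W+d_n^\alpha/4$ belong to $\mathcal W$, and they produce the same data. Given $\mathcal E$, the interval $\hat I_n$ therefore contains both regional means with probability at least $1-2\tau-o(1)$. These means differ by $\sigma(x_1)\ell_{x_1}(d_n^\alpha)/\{4\ell_{x_1}(1)\}$. By (\ref{dist}), this is eventually at least $\sigma(x_1)\delta^\alpha/64$.
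\end{proof}

\end{document}
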